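# On What Rényi's Entropy Extracts From Mixtures of Uniform Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Minimizing Rényi's entropy of exponent $r$ does not always solve the blind source separation (BSS) problem. We ask what it returns instead. For independent uniform sources and every $r\in(0,\infty]$, we find the infimum of the exact entropy over all mixtures of given variance, with any number of sources. There are three regimes. Up to $r_1\approx2.26$, the minimizers are the sources. Between $r_1$ and $r_2\approx60.7$, the infimum is the Gaussian value, and it is approached only when every weight tends to zero. From $r_2$ on, the minimizers are the balanced mixtures of exactly two sources; at $r=\infty$ this is Ball's cube slicing theorem. It follows that the Rényi criteria separate any number of uniform sources if and only if $r\le r_1$. For triangular sources, where they are known to fail at some exponents, they become contrast functions again for all $r\ge r_2$. We also obtain, for every $r$, the best constant in an entropy power inequality for real variables with bounded densities.**

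***Index Terms*—Blind source separation (BSS), contrast function, cube slicing, entropy power inequality, Rényi's entropy.**

## I. Introduction

In linear instantaneous BSS, one observes $\mathbf X=\mathbf{AS}$, where $\mathbf A$ is an unknown invertible $K\times K$ matrix and $\mathbf S=[S_1,\ldots,S_K]^T$ has independent components. The sources are sought by optimizing a criterion over linear transforms of $\mathbf X$, and Rényi's entropy has often been proposed for this purpose. Pham, Vrins, and Verleysen [18] showed that each finite exponent $r\notin\{0,1\}$ fails for some source density. Their method is a second-order test at the separating points. For triangular sources it detects failure exactly when $2<r<3$, yet their numerical example shows that $r=5$ fails too, because the global optimum lies elsewhere. This raises a question that a local test cannot answer: *where does the global optimum go when it leaves the sources?*

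We answer it for uniform sources. They are the limiting member of the generalized Gaussian family studied in [18], and for them the local test detects nothing. Moreover, a mixture of triangular sources is itself a mixture of uniform ones. As $r$ grows, the criterion prefers first a single source, then a mixture spread over arbitrarily many sources, and finally a pair of sources. The two ends of this picture were known: $r\le1$ follows from the entropy power inequality [7], and $r=\infty$ is a theorem of Ball [1]. To our knowledge, the two transitions and the sharp bounds for $2<r<\infty$ are new.

Section II introduces the criteria and the tools. Section III locates the global optimum (Theorem 1). Section IV applies this to uniform, triangular, and general bounded densities, and Section V compares the results with earlier work. Two calculations are deferred to the Appendix.

## II. Rényi-Entropy-Based Criteria and Basic Inequalities

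### A. The Criteria

For a variable $Y$ with density $p_Y$, let $H_r(Y)\doteq(1-r)^{-1}\log\int p_Y^r$. As usual, $H_1$ is Shannon's entropy and $H_\infty(Y)=-\log\|p_Y\|_\infty$. The entropy is nonincreasing in $r$. Shifts are irrelevant and scales can be absorbed in $\mathbf A$, so we take the sources to be identically distributed.

- The *deflation* criterion is $\mathrm{var}^{1/2}(\mathbf{bX})e^{-H_r(\mathbf{bX})}$. Maximizing it over row vectors $\mathbf b$ amounts to minimizing $H_r(\mathbf{wS})$ over unit vectors $\mathbf w$.
- The *simultaneous* criterion is $C_r(\mathbf B)\doteq\log|\det\mathbf B|-\sum_iH_r(\mathbf b_i\mathbf X)$, where $\mathbf b_i$ are the rows of $\mathbf B$.

A criterion is a *contrast function* if its global maximizers are exactly those whose outputs are sources, up to order and scale. If $\mathbf w_i$ are the rows of $\mathbf{BA}$ scaled to unit norm, Hadamard's inequality gives

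$$C_r(\mathbf B)-C_r(\mathbf A^{-1})\le\sum_{i=1}^K\left[H_r(S_1)-H_r(\mathbf w_i\mathbf S)\right]\tag{1}$$

with equality if and only if the rows are orthogonal. Both criteria thus lead to the study of $H_r(\mathbf{wS})$ on the unit sphere.

### B. Comparison With a Gaussian Variable

Put $u\doteq1-1/r$. Let $G$ be a centered Gaussian variable with the variance of $Y$, and define the scale-invariant quantity

$$F_Y(u)\doteq u\,[H_r(G)-H_r(Y)]=\log\frac{\|p_Y\|_r}{\|p_G\|_r}.$$

For $r>1$ and fixed variance, a smaller entropy means a larger $F_Y$. Let $U$ be uniform on $[-1/2,1/2]$, and let $T$ be the sum of two independent copies of $U$. Then $\int p_U^r=1$ and $\int p_T^r=2/(r+1)$, which gives

$$F_U(u)=\frac u2\log\frac\pi6-\frac{1-u}2\log(1-u),$$

$$F_T(u)=\frac u2\log\frac\pi3+(1-u)\log\frac{2\sqrt{1-u}}{2-u}.$$

The following facts are checked in Appendix A. On $(0,1]$, the function $F_U$ changes sign once, from positive to negative, at the exponent $r_1\approx2.26$ that solves

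$$r^{1/(r-1)}=6/\pi.$$

On the same interval, $F_T$ is negative for $r_0<r<r_2$ and positive for $r<r_0$ or $r>r_2$. Here $r_0\approx1.23$ and $r_2\approx60.7$ are the two solutions $r>1$ of

$$\frac{(r+1)^2}{4r}=\left(\frac\pi3\right)^{r-1}.$$

Further,

$$F_U(u)\le\min\{0.177u,\ 0.028\}\quad\text{on }[0,1],\tag{2}$$

$$F_U(u)<-0.0325\quad\text{on }[2/3,1],\tag{3}$$

$$F_T(u)<-0.030\ \text{ on }[2/3,\,0.92],\qquad F_T'(u)>0.24\ \text{ on }[0.92,1).\tag{4}$$

### C. Four Known Inequalities

*1) Sharp Young inequality:* Let $u\ne0$, and let $v_1,\ldots,v_n$ have the sign of $u$ and sum to $u$. Put $\mu_i=v_i/u$ and $s_i=1/(1-v_i)$. Among independent $X_i$ with finite entropies, $H_r(\sum\sqrt{\mu_i}X_i)-\sum\mu_iH_{s_i}(X_i)$ is smallest for standard Gaussian variables [9, Th. 12], [19, Cor. 2].

Let $Y=\sum Y_i$ have independent terms of finite variance, and take $X_i=Y_i/\sqrt{\mu_i}$. For $0<u\le1$ one obtains

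$$F_Y(u)\le\sum_iF_{Y_i}(v_i)+\frac12\sum_iv_i\log\frac{v_i}{x_i},\qquad x_i\doteq u\,\frac{\mathrm{var}(Y_i)}{\mathrm{var}(Y)}.\tag{5}$$

For $u<0$ the inequality is reversed.

*2) Sharp Hausdorff–Young inequality:* Let $\hat f$ denote the Fourier transform of $f$. For $2\le r\le\infty$, the ratio $\|\hat f\|_r/\|f\|_{1/u}$ is maximized by Gaussian functions [2]. For $2<r<\infty$, they are the only maximizers [14].

*3) König–Koldobsky inequality [11]:* With $\mathrm{sinc}\,t=(\sin t)/t$,

$$\int_{-\infty}^\infty|\mathrm{sinc}\,t|^q\,dt\le\sqrt{6\pi/q},\qquad q\ge9/4.\tag{6}$$

*4) Sharp Khinchin inequality:* If $D$ is a sum of independent centered uniform variables, then

$$E|D|\ge\sqrt{2/\pi}\ \mathrm{var}^{1/2}(D).\tag{7}$$

See [13], or let $p\to1$ in [7, Th. 1].

## III. On Global Maxima of the Criterion

In this section the sources are independent copies of $U$, and $Y=\mathbf{wS}$ with $\|\mathbf w\|=1$. By symmetry, we may assume $w_1\ge w_2\ge\cdots\ge0$. For $u>0$, put

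$$x_i\doteq uw_i^2,\qquad\text{so that}\quad\sum_ix_i=u.$$

Since $Y$ and $U$ have the same variance and $\|p_U\|_r=1$,

$$F_Y(u)=\log\|p_Y\|_r+F_U(u).\tag{8}$$

We call the first source *dominant* if $x_1>4/9$.

### A. Mixtures Without a Dominant Source

Let $u\ge1/2$ and $x_1\le4/9$, and discard the zero weights. The characteristic functions of $Y$ and $G$ satisfy $\hat p_Y(2t)=\prod_i\mathrm{sinc}(w_it)$ and $\hat p_G(2t)=e^{-t^2/6}$. Each $1/x_i$ is at least $9/4$, so Hölder's inequality and (6) give

$$\int|\hat p_Y(2t)|^{1/u}dt\le\prod_i\left[\int|\mathrm{sinc}(w_it)|^{1/x_i}dt\right]^{w_i^2}\le\sqrt{6\pi u}=\int\hat p_G(2t)^{1/u}dt.\tag{9}$$

The Hausdorff–Young inequality, applied to $f=\hat p_Y$, then yields

$$F_Y(u)\le0.\tag{10}$$

This is strict for $2<r<\infty$, because $\hat p_Y$ is continuous and has a zero, and so is not Gaussian.

### B. A Dominant Source and Small Exponents

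Define $\tau\ge0$ by $1+\tau^2=1/w_1^2$. Appendix B shows that, for any unit vector with $\tau^2\le3/5$,

$$\int p_Y^3\le1-\ell(\tau),\qquad\ell(\tau)\doteq\tau(\kappa-\tau+\kappa\tau^2),\quad\kappa\doteq0.486.\tag{11}$$

In this range $\tau/(1+\tau^2)<0.485$, so $\ell(\tau)>0$ unless $\tau=0$.

*1) The range $1/2\le u\le2/3$:* If $x_1>4/9$, then $1+\tau^2=u/x_1<3/2$. By (11), $H_r(Y)\ge H_3(Y)\ge0$, that is,

$$F_Y(u)\le F_U(u),\tag{12}$$

and this is strict unless $\tau=0$.

Take $r=r_1$, where $F_U$ vanishes. Then (10) and (12) show that $H_{r_1}(Y)>0$ for *every* unit vector other than a coordinate vector. Since $H_r$ is nonincreasing, $H_r(Y)>0$ for these vectors and all $r\le r_1$. In particular, any nonzero mixture $V$ of the sources satisfies

$$F_V(y)\le F_U(y),\qquad0<y\le1/3.\tag{13}$$

*2) The range $2/3<u\le0.7$:* If $x_1>4/9$, then $1+\tau^2<1.575$. Thus $\int p_Y^3\le1$ by (11), while $\|p_Y\|_\infty^2\le1/w_1^2<1.575$. Since $3<r\le10/3$,

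$$\log\|p_Y\|_r\le\frac{r-3}{2r}\log1.575<0.023.$$

By (3) and (8), $F_Y(u)<-0.009$.

### C. A Dominant Source and Large Exponents

Let now $0.7<u\le1$ and $x_1>4/9$. We split $Y=W+V$, where $W$ collects the leading terms. Young's inequality lets us examine $W$ at an exponent suited to it, while (13) controls $V$.

*1) Two large weights:* Suppose that $z\doteq x_1+x_2\ge2/3$, and take $W=w_1S_1+w_2S_2$. Put $t=w_2/w_1\in[0,1]$ and $s=1/(1-z)\ge3$. The density $p$ of $(S_1+tS_2)/\sqrt{1+t^2}$ is a trapezoid, and for finite $s$,

$$\int p^s=(1+t^2)^{(s-1)/2}\left(1-\frac{s-1}{s+1}\,t\right).\tag{14}$$

The derivative in $t$ has the sign of $(st-1)(1-t)$, so the maximum is at an endpoint. The value at $t=0$ is $1$, and the value at $t=1$ is $2^{(s+1)/2}/(s+1)\ge1$. Hence $F_W(z)\le F_T(z)$, and for $s>3$ equality requires $w_1=w_2$. The same holds for $s=\infty$, since $\|p\|_\infty=\sqrt{1+t^2}$.

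Put $y=u-z\in[0,1/3]$. If $y>0$, apply (5) with $(v_1,v_2)=(z,y)$, for which the logarithmic terms vanish, and then (13). If $y=0$, then $Y=W$. In both cases,

$$F_Y(u)\le F_T(z)+F_U(y).$$

For $z\le0.92$, (2) and (4) give $F_Y(u)<-0.002$. For $z>0.92$, they give

$$F_Y(u)\le F_T(z)+0.177y\le F_T(u),\tag{15}$$

and $F_Y(u)=F_T(u)$ requires $y=0$ and $w_1=w_2$.

*2) One large weight:* Suppose that $x_1+x_2<2/3$. Let $j\ge2$ be the largest index such that $\xi\doteq x_1+\cdots+x_j\le2/3$. Since $u>2/3$, we have $j<K$. Put

$$W=\sum_{i\le j}w_iS_i,\qquad d=\frac23-\xi,\qquad y=u-\frac23\in\left(\frac1{30},\frac13\right].$$

Here $\tau$ denotes the parameter of the normalized $W$, so that $1+\tau^2=\xi/x_1<3/2$.

By the choice of $j$, we have $d<x_{j+1}\le x_2\le x_1\tau^2$. Also $x_1=(2/3-d)/(1+\tau^2)>4/9$. These two relations give

$$d\le\min\left\{\frac{2\tau^2}{3(1+2\tau^2)},\ \frac{2-4\tau^2}9\right\}\le\frac19.\tag{16}$$

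By (3), (8), and (11), $F_W(2/3)\le-\ell(\tau)/3-0.0325$. Applying (5) with $(v_1,v_2)=(2/3,y)$, and then (13), we get

$$F_Y(u)\le-\frac{\ell(\tau)}3-0.0325+F_U(y)+P(d,y),\tag{17}$$

where

$$P(d,y)\doteq-\frac13\log\left(1-\frac{3d}2\right)-\frac y2\log\left(1+\frac dy\right).$$

The function $P$ is convex in each variable and nonincreasing in $y$. With $\bar y=\min\{y,0.16\}$, (2) therefore gives

$$F_U(y)+P(d,y)\le0.177\bar y+P(d,\bar y).$$

On the rectangle $[0,1/9]\times[1/30,0.16]$, the function $0.177\bar y+P(d,\bar y)-d/6$ is largest at a corner. Its corner values, rounded upward, are as follows.

| | $\bar y=1/30$ | $\bar y=0.16$ |
|---|---|---|
| $d=0$ | $0.0059$ | $0.0284$ |
| $d=1/9$ | $0.0238$ | $0.0284$ |

Thus (17) yields

$$F_Y(u)\le-0.004+\frac13\left[\frac d2-\ell(\tau)\right].$$

It remains to bound the bracket.

- If $\tau\le1/2$, then $d\le2\tau/9$ by (16), and $\ell(\tau)\ge0.1075\tau$. The bracket is at most $(1/9-0.1075)/2<0.002$.
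- If $\tau\ge1/2$, the bracket is at most $(1-2\tau^2)/9-\ell(\tau)$ by (16). The derivative of this bound is $-\kappa+14\tau/9-3\kappa\tau^2$, which is negative because $(14/9)^2<12\kappa^2$. Its value at $\tau=1/2$ is again $(1/9-0.1075)/2$.

In both cases, $F_Y(u)<-0.003$.

### D. The Three Regimes

Sections III-B and III-C show that, whenever $u\ge1/2$ and $x_1>4/9$,

$$F_Y(u)\le\max\{F_U(u),\ F_T(u),\ -0.002\}.\tag{18}$$

The range $r\le r_1$ was settled in Section III-B.

Let $r\ge r_2$. Then $u>0.92$ and $F_T(u)\ge0$. The bound (10) is strict for finite $r$, and $F_T(1)>0$. Hence $F_Y(u)<F_T(u)$ for every mixture except in the equality case of (15). Taking $u=1$, we also see that all mixture densities are bounded by $\sqrt2$.

For the middle range we need a continuity property. Let $Y_n=\mathbf w^{(n)}\mathbf S$, with unit vectors of arbitrary dimensions, converge in law to $Y_\infty$. The densities are even, nonincreasing on $(0,\infty)$, and uniformly bounded, so $Y_\infty$ has a bounded density. The distribution functions are concave on $(0,\infty)$, so their derivatives converge almost everywhere. By Scheffé's lemma and boundedness, the densities converge in $L^r$ for $1\le r<\infty$. Together with Lindeberg's theorem, this gives

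$$\max_i|w_i^{(n)}|\to0\quad\Longrightarrow\quad F_{Y_n}(u)\to0\qquad(0<u<1).\tag{19}$$

Let now $r_1<r<r_2$. The right-hand side of (18) is a negative constant and (10) is strict, so $F_Y(u)<0$ for every mixture.

We claim that the converse of (19) holds in this range. Suppose that $F_{Y_n}(u)\to0$ while, along a subsequence, $w_1^{(n)}\to c>0$. By tightness, we may assume that $Y_n$ converges in law to some $Y_\infty$, and then $\|p_{Y_\infty}\|_r=\|p_G\|_r$. By (18), $Y_n$ has no dominant source for large $n$. Thus (9) and Fatou's lemma give $\|\hat p_{Y_\infty}\|_{1/u}\le\|\hat p_G\|_{1/u}$.

It follows that $\hat p_{Y_\infty}$ maximizes the Hausdorff–Young ratio and must be Gaussian. But it vanishes at $2\pi/c$, because characteristic functions converge locally uniformly. This contradiction proves the claim and completes the proof of our main result.

**Theorem 1:** Let $S_1,\ldots,S_K$ be independent and uniform on $[-1/2,1/2]$, with $K$ arbitrary. Let $\|\mathbf w\|=1$, and let $\mathbf e_i$ denote the coordinate vectors.

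1. If $0<r\le r_1$, then $H_r(\mathbf{wS})\ge0$, with equality if and only if $\mathbf w=\pm\mathbf e_i$ for some $i$.

2. If $r_1<r<r_2$, then
$$H_r(\mathbf{wS})>\frac12\log\frac\pi6+\frac{\log r}{2(r-1)}.$$
Along a sequence of unit vectors, the entropy tends to this bound if and only if $\max_i|w_i|\to0$.

3. If $r_2\le r\le\infty$, then
$$H_r(\mathbf{wS})\ge\frac1{r-1}\log\frac{r+1}2-\frac12\log2,$$
where the first term is zero at $r=\infty$. Equality holds if and only if $\mathbf w=(\pm\mathbf e_i\pm\mathbf e_j)/\sqrt2$ for some $i\ne j$.

## IV. Consequences for Specific Source Densities

Consider first uniform sources. For $r\le r_1$, Theorem 1 and (1) show that both criteria are contrast functions.

For $r_1<r<r_2$, take for $\mathbf{BA}$ the orthogonal discrete cosine matrix, whose entries are at most $\sqrt{2/K}$ in modulus. By (19), each output has a smaller entropy than a source once $K$ is large, and (1) is an equality. Both criteria then fail.

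For $r\ge r_2$, both criteria are improved by rotating any two sources through $\pi/4$. If $K$ is even, (1) shows that $C_r$ is maximal exactly when the $\mathbf w_i$ are orthogonal vectors of the form in part 3 of Theorem 1. The supports of two such vectors are equal or disjoint, so they pair off the sources.

**Corollary 1:** For uniform sources, each criterion is a contrast function for every $K$ if and only if $r\le r_1$. Beyond $r_1$, the following holds.

- If $r_1<r<r_2$, the largest normalized weight of any global maximizer of the deflation criterion tends to zero as $K\to\infty$.
- If $r\ge r_2$ and $K\ge2$, the deflation criterion returns a multiple of some $S_i\pm S_j$ with $i\ne j$. For even $K$, the simultaneous criterion splits the sources into pairs and returns the sum and the difference of each pair, up to order and scale.

*Remark 1:* These failures cannot be seen locally. For $3\le r<\infty$, (11) gives $\int p_Y^r\le(1+\tau^2)^{(r-3)/2}[1-\ell(\tau)]$, which is below $1$ for small $\tau>0$. By monotonicity in $r$, the sources are strict local minimizers of $H_r$ on the sphere for every finite exponent. The number of sources also matters: by (14), the criteria separate two uniform sources exactly when $r<3$.

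Consider next triangular sources, that is, copies of $T$. A mixture of them is a mixture of $2K$ uniform variables in which each weight appears twice, and a single triangular source is a balanced pair. Part 3 of Theorem 1 therefore says that the sources are the only minimizers when $r\ge r_2$. For $r_0<r<r_2$ we have $F_T(u)<0$, and the cosine matrix again defeats both criteria for large $K$.

For $r<1$, we use the strict concavity of $F_T$ on $(-\infty,0]$ (Appendix A) and $F_T(0)=0$. If at least two weights are nonzero, the reversed form of (5) gives

$$F_Y(u)\ge\sum_iF_T(w_i^2u)>F_T(u).\tag{20}$$

Since $u<0$, this means $H_r(Y)>H_r(T)$. The case $r=1$ is the classical Shannon contrast.

**Corollary 2:** For triangular sources, both criteria are contrast functions for every $K$ if $0<r\le1$ or $r_2\le r\le\infty$. If $r_0<r<r_2$, neither is a contrast function for sufficiently large $K$.

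The set of exponents that separate any number of triangular sources is thus disconnected, and its upper component is exactly $[r_2,\infty]$. We do not settle the range $1<r\le r_0$.

Finally, let $X_1,\ldots,X_K$ be any independent real variables with bounded densities, and put $M_i=\|p_{X_i}\|_\infty$. With $S_i$ uniform as in Theorem 1, the following Rogozin-type comparison (see [16]) holds for $r\ge1$:

$$H_r\Big(\sum X_i\Big)\ge H_r\Big(\sum S_i/M_i\Big).\tag{21}$$

We recall the reason. Replacing each density by its symmetric decreasing rearrangement preserves $M_i$ and does not increase the entropy of the sum [20]. After this replacement, $|X_i|$ is stochastically larger than $|S_i|/M_i$. For a symmetric unimodal $V$, the probability that $|V+z|\le t$ is nonincreasing in $|z|$. Exchanging the summands one at a time, as in [3], shows that $|\sum X_i|$ is stochastically larger than $|\sum S_i/M_i|$. Both sums are symmetric and unimodal, so the second density majorizes the first, and (21) follows.

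Combining (21) with Theorem 1, and using $H_r\ge H_1$ for $r<1$, gives the next result. Uniform variables show that its constant cannot be improved.

**Theorem 2:** For independent real variables with bounded densities and $0<r\le\infty$,

$$e^{2H_r(X_1+\cdots+X_K)}\ge c_r\sum_{i=1}^Ke^{2H_\infty(X_i)},$$

where the best constant valid for all $K$ is

$$c_r=\begin{cases}1,&r\le r_1,\\[4pt] \dfrac\pi6\,r^{1/(r-1)},&r_1\le r\le r_2,\\[8pt] \dfrac12\left(\dfrac{r+1}2\right)^{2/(r-1)},&r\ge r_2,\end{cases}$$

with $c_\infty=1/2$.

## V. Discussion and Comparison With Earlier Work

The results of [18] are necessary conditions, obtained at the separating points. For densities proportional to $\exp(-|s|^a)$ with $a>2$, they exclude the exponents above a threshold that tends to infinity with $a$. Corollary 1 shows that the true threshold for the limiting uniform density is finite, and only slightly above the popular value $r=2$. For triangular sources, [18] proves failure on $(2,3)$. When the number of sources is unrestricted, Corollary 2 enlarges this interval to $(r_0,r_2)$ and shows that its upper end is exact.

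Chasapis, Gurushankar, and Tkocz [7, Th. 2] gave the sharp bounds on $H_r(\mathbf{wS})$ for uniform sources and $0<r<1$. Their lower bound extends readily to $r\le2$ by Plancherel's identity, Hölder's inequality, and the integral inequality of Ball [1]. At $r=\infty$, Theorem 1 is Ball's bound $\sqrt2$ on the hyperplane sections of the unit cube, whose stability is studied in [6], [17]. Since $p_{\mathbf{wS}}$ gives the volumes of the sections orthogonal to $\mathbf w$, Theorem 1 shows that Ball's direction also maximizes the $L^r$ norm of this function, in every dimension, for $r\ge r_2$. This is false for $1<r<r_2$. A similar competition between the Gaussian limit and two equal summands was found for negative moments in [8]. The opposite problem, of maximizing the entropy, is treated in [10] for Gaussian scale mixtures and in [12] for uniform variables.

Theorem 2 at $r=\infty$ is due to Bobkov and Chistyakov [4], and their constant $1/2$ carries over to all $r$ by monotonicity. Their Rényi entropy power inequality [5] implies the constant $r^{1/(r-1)}/e$ for $r>1$. That inequality has $H_r$ on both sides, and we make no claim about its own best constant.

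As for the method, Section III-A follows Ball's Fourier argument with the refinement (6). The Hausdorff–Young inequality was used in a similar way for integer-valued variables in [15], and Young's inequality underlies [5], [9], [19]. Applied to the sources one at a time, neither tool is sharp at a balanced pair for finite $r\ge r_2$. The additional step is to apply (5) to a block of leading sources, at an exponent for which the entropy of the block is given by (14) or bounded by (11).

## VI. Conclusion

For uniform sources, the output favored by Rényi's entropy changes twice as the exponent grows. It is a source up to $r_1$, an increasingly diffuse mixture between $r_1$ and $r_2$, and a balanced pair from $r_2$ on. In the middle range, a criterion meant to measure non-Gaussianity thus selects asymptotically Gaussian outputs. The same analysis shows that raising the exponent can restore the contrast property, as it does for triangular sources.

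All statements concern exact entropies and global optima. The exact minimizer for a fixed $K\ge3$ in the middle range is not identified here, and the triangular case with $1<r\le r_0$ remains open.

## Appendix

### A. The Functions $F_U$ and $F_T$

We have $F_U(0)=0$ and

$$F_U'(u)=\frac12\log\frac{\pi e(1-u)}6,$$

so $F_U$ is strictly concave. Its slope at zero is $\frac12\log(\pi e/6)\approx0.17649$. Its maximum is $3/(\pi e)-\frac12\log(6/\pi)\approx0.02778$. This proves (2). Moreover,

$$F_U(1/2)=\frac14\log\frac\pi3>0,\qquad F_U(2/3)=\frac13\log\frac\pi{2\sqrt3}\approx-0.03257.$$

By concavity, (3) holds and $r_1$ is unique, with $2<r_1<3$.

With $v=1-u$,

$$F_T'(u)=\frac12\log\frac\pi3-\log\frac{2\sqrt v}{1+v}-\frac12+\frac v{1+v},\qquad F_T''(u)=\frac{1-2v-v^2}{2v(1+v)^2}.$$

Thus $F_T$ is strictly concave for $u<2-\sqrt2$ and strictly convex for $u>2-\sqrt2$. Convexity and the values

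$$F_T(2/3)=F_U(2/3),\qquad F_T(0.92)\approx-0.03052,\qquad F_T'(0.92)\approx0.2438$$

prove (4).

By Rolle's theorem, $F_T$ has at most three zeros in $[0,1]$, one of which is $0$. Since $F_T'(0)>0$, $F_T(1/2)\approx-0.0179$, and $F_T(1)>0$, the other two lie in $(0,1/2)$ and $(0.92,1)$. They correspond to $r_0$ and $r_2$.

### B. Proof of the Bound (11)

The case $\tau=0$ is trivial, so let $0<\tau^2\le3/5$. Write $Y=w_1(S_1+Z)$, where $\mathrm{var}(Z)=\tau^2/12$. The density of $S_1+Z$ is $p(x)=\Pr(|Z-x|\le1/2)$.

Let $Z_1,Z_2,Z_3$ be independent copies of $Z$, with range $R$. The three unit intervals centered at these points intersect in a set of length $(1-R)_+$. By Fubini's theorem,

$$\int p^3=E(1-R)_+=1-E(R)+E(R-1)_+.$$

Put $D=Z_1-Z_2$, which has variance $\tau^2/6$. Since $R=\frac12\sum_{j<k}|Z_j-Z_k|$, (7) gives

$$E(R)=\frac32E|D|\ge\frac{3\tau}{2\sqrt{3\pi}}>0.488\tau.$$

For $\lambda>0$, we have $x_+\le e^{\lambda x-1}/\lambda$. Also $E(e^{\lambda D})\le e^{\lambda^2\tau^2/12}$, because $(\sinh z)/z\le e^{z^2/6}$. Taking $\lambda=6/\tau^2$ yields

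$$E(R-1)_+\le6E(D-1)_+\le\tau^2e^{-1-3/\tau^2}\le\sqrt{3/5}\,e^{-6}\tau<0.002\tau.$$

Hence $\int p^3\le1-\kappa\tau$, and

$$\int p_Y^3=(1+\tau^2)\int p^3\le(1+\tau^2)(1-\kappa\tau)=1-\ell(\tau).\qquad\square$$

## References

[1] K. Ball, "Cube slicing in $\mathbb R^n$," *Proc. Amer. Math. Soc.*, vol. 97, no. 3, pp. 465–473, 1986.

[2] W. Beckner, "Inequalities in Fourier analysis," *Ann. Math.*, vol. 102, pp. 159–182, 1975.

[3] Z. W. Birnbaum, "On random variables with comparable peakedness," *Ann. Math. Statist.*, vol. 19, pp. 76–81, 1948.

[4] S. G. Bobkov and G. P. Chistyakov, "Bounds on the maximum of the density for sums of independent random variables," *J. Math. Sci.*, vol. 199, no. 2, pp. 100–106, 2014.

[5] S. G. Bobkov and G. P. Chistyakov, "Entropy power inequality for the Rényi entropy," *IEEE Trans. Inf. Theory*, vol. 61, no. 2, pp. 708–714, 2015.

[6] S. Brazitikos, M. Rapaport, and T. Tkocz, "Hermite–Fisher bounds and stability for min-entropy power inequalities," arXiv:2609.22065, 2026.

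[7] G. Chasapis, K. Gurushankar, and T. Tkocz, "Sharp bounds on $p$-norms for sums of independent uniform random variables, $0<p<1$," arXiv:2105.14079, 2021.

[8] G. Chasapis, H. König, and T. Tkocz, "From Ball's cube slicing inequality to Khinchin-type inequalities for negative moments," *J. Funct. Anal.*, vol. 281, art. 109185, 2021.

[9] A. Dembo, T. M. Cover, and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, vol. 37, no. 6, pp. 1501–1518, 1991.

[10] A. Eskenazis, P. Nayar, and T. Tkocz, "Gaussian mixtures: Entropy and geometric inequalities," *Ann. Probab.*, vol. 46, no. 5, pp. 2908–2945, 2018.

[11] H. König and A. Koldobsky, "On the maximal perimeter of sections of the cube," *Adv. Math.*, vol. 346, pp. 773–804, 2019; arXiv:1806.08659.

[12] V. K. Ky, "A proof of the Eskenazis–Nayar–Tkocz conjecture on entropy maximization for cube projections," arXiv:2611.18798, 2026.

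[13] R. Latała and K. Oleszkiewicz, "A note on sums of independent uniformly distributed random variables," *Colloq. Math.*, vol. 68, no. 2, pp. 197–206, 1995.

[14] E. H. Lieb, "Gaussian kernels have only Gaussian maximizers," *Invent. Math.*, vol. 102, pp. 179–208, 1990.

[15] M. Madiman, J. Melbourne, and C. Roberto, "Bernoulli sums and Rényi entropy inequalities," arXiv:2103.00896, 2021.

[16] M. Madiman, J. Melbourne, and P. Xu, "Rogozin's convolution inequality for locally compact groups," arXiv:1705.00642, 2017.

[17] J. Melbourne and C. Roberto, "Quantitative form of Ball's cube slicing in $\mathbb R^n$ and equality cases in the min-entropy power inequality," arXiv:2109.03946, 2021.

[18] D.-T. Pham, F. Vrins, and M. Verleysen, "On the risk of using Rényi's entropy for blind source separation," *IEEE Trans. Signal Process.*, vol. 56, no. 10, pp. 4611–4620, 2008.

[19] O. Rioul, "Rényi entropy power inequalities via normal transport and rotation," *Entropy*, vol. 20, art. 641, 2018; arXiv:1807.02622.

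[20] L. Wang and M. Madiman, "Beyond the entropy power inequality, via rearrangements," *IEEE Trans. Inf. Theory*, vol. 60, no. 9, pp. 5116–5137, 2014.
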